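# The capacity of time-delay recurrent neural networks with feedback of arbitrary length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact storage of a uniformly random bipolar sequence in a first-order time-delay recurrent neural network with $n$ neurons and $l$-step feedback. Thresholds and all self-connections are allowed. For $l=1$, Ma proved that the asymptotic memory capacity is at least $n+1$. We prove that the capacity is $(2+o(1))nl$ as $n\to\infty$, uniformly over all $l\ge 1$. More precisely, once $n$ exceeds a constant depending only on $\alpha$, a sequence of length $\alpha nl$ is storable if $\alpha<2$ and is not storable if $\alpha>2$, except with probability exponentially small in $nl$.

*Keywords:* Recurrent neural network; Time delay; Spatio-temporal sequence; Memory capacity; Random Toeplitz matrix

## 1. Introduction

A recurrent network memorizes a sequence of patterns by computing each pattern from its predecessors. In the time-delay recurrent neural network (TDRNN), each of the $n$ neurons reads the last $l$ states of the network. Ma [9] showed that a full order TDRNN stores every bipolar sequence of order at most $l$. For first-order neurons and $l=1$, he proved that the asymptotic memory capacity is at least $n+1$. His paper gives no upper bound on this capacity and does not estimate it for $l>1$.

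Cover's theorem [4] says that a perceptron stores two random labels per weight when its inputs are in general position and independent of the labels. This suggests the value $2nl$; see Wu, Ma and Cheng [17] for the analogous question on static patterns. Networks with delays have also been studied by methods of statistical physics. See Bauer and Krey [2], and Miyoshi, Yanai and Okada [12], who obtained about $0.195nl$ for the correlation rule with long delays.

Cover's theorem does not apply to the TDRNN, however, because each output of a neuron returns as an input in the next $l$ steps. This dependence can matter. For $n=1$, the simulations of Schröder, Kinzel and Kanter [16] give about $1.82$ transitions per weight, and $1.70$ for periodic sequences. The universality theorems of Mallory, Huang and Austern [10] allow dependent data, but they concern penalized risks and a dependence range that does not grow with the dimension. Exact storage permits weights of any size. This is a real obstacle for long delays, since rectangular random Toeplitz matrices are badly conditioned [14].

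We prove that the capacity is nevertheless $(2+o(1))nl$ as $n\to\infty$, however fast $l$ grows. The lower bound is a short argument in the spirit of Cover's. The main contribution is the upper bound, which holds for arbitrary real weights and every $l$.

Section 2 describes the network and proves the lower bound. Section 3 states two properties of random delay lines, which are proved in the appendices. Section 4 determines the capacity, and Section 5 concludes.

## 2. The TDRNN and a lower bound

Let $\mathscr S=P_1\cdots P_m$, where $P_t=(p_{t,1},\dots,p_{t,n})$ and all $p_{t,i}$ are independent uniform signs. A neuron with weights $w\in\mathbb R^{n\times l}$ and threshold $\theta$ has the field

$$h_t(w,\theta)=\sum_{i=1}^n\sum_{k=1}^l w_{i,k}\,p_{t-k,i}-\theta .$$

It outputs $1$ if $h_t\ge0$ and $-1$ otherwise.

**Definition 1.** The sequence $\mathscr S$ is *storable* if for each neuron $j$ there is a pair $(w,\theta)$ with

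$$p_{t,j}\,h_t(w,\theta)>0\qquad(l<t\le m).\tag{1}$$

The probability that $\mathscr S$ is storable is denoted by $P(m,n,l)$.

A small change of threshold removes ties. So (1) says exactly that some network generates $\mathscr S$ from its first $l$ patterns, and the perceptron learning algorithm then finds such a network. The function $P(m,n,l)$ is nonincreasing in $m$, and $P(m,n,1)$ is the probability studied in [9].

We write $[m]=\{1,\dots,m\}$. For $I\subset[m]$, let $D_I$ be the coordinate projection of $\mathbb R^m$ onto $\mathbb R^I$. The Euclidean, operator and Hilbert–Schmidt norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$.

By symmetry we may concentrate on neuron 1. Its labels are $y_t=p_{t,1}$. Its inputs from the other neurons form the $m\times N$ matrix

$$Z_{t,(i,k)}=p_{t-k,i}\quad(2\le i\le n,\ 1\le k\le l),\qquad N=(n-1)l,$$

which is independent of $y$. Time indices are read modulo $m$; this does not affect (1).

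Both bounds use the following coupling. The bijection in its proof is familiar from linear complementarity and unique sink orientations; see [5].

**Lemma 1.** *Let $V\subset\mathbb R^m$ be a subspace, let $R\subset[m]$, and let $J_I$ be the orthogonal projection onto $V^\perp\cap\mathbb R^I$. Take a uniformly random subset $I\subset R$ and an independent standard Gaussian vector $g\in\mathbb R^m$, and put $\mu=J_Ig$. There is a random sign vector $y$ with the following properties.*

(i) *$y$ is uniform and independent of $g$. Its coordinates outside $R$ are independent of $(I,g,(y_t)_{t\in R})$.*

(ii) *$y_t\mu_t\ge0$ for all $t$. Given $I$, the vector $\mu$ is independent of $(y_t)_{t\notin I}$.*

(iii) *$\langle g,\mu'\rangle\le\langle\mu,\mu'\rangle$ whenever $\mu'\in V^\perp\cap\mathbb R^R$ and all $y_t\mu'_t\ge0$.*

**Proof.** For $\rho>0$, let $f\in V$ minimize $|D_I(g-f)|^2+\rho|f|^2$. Then $D_I(g-f)\to\mu$ as $\rho\to0$. Each $g_t-f_t$ is a rational function of $\rho$ which tends to $g_t$ as $\rho\to\infty$. Almost surely it therefore has a constant nonzero sign for small $\rho$. Let $y_t$ be this sign for $t\in I$, and its opposite for $t\in R\setminus I$. Outside $R$ use fresh uniform signs.

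For small $\rho$, the vector $f$ is a critical point on $V$ of the strictly convex function

$$\sum_{t\in R}\big(y_t(g_t-f_t)\big)_+^2+\rho|f|^2 .$$

Hence $g$ and $y$ determine $f$, and with it $I=\{t\in R:y_t(g_t-f_t)>0\}$. For fixed $g$, the map $I\mapsto(y_t)_{t\in R}$ is thus injective, and so bijective. This proves (i).

Given $I$, both $f$ and $(g_t)_{t\notin I}$ are functions of $g-J_Ig$, which is independent of $\mu$. This proves (ii). For (iii), let $\rho\to0$ in

$$\langle g,\mu'\rangle=\langle g-f,\mu'\rangle\le\langle D_I(g-f),\mu'\rangle.\qquad\square$$

**Theorem 1.** *If $n\ge2$, $x>0$ and $l<m\le(2n-1)l-4x$, then*

$$1-P(m,n,l)\le 2n\big(e^{-x^2/(nl)}+2^{-x}\big).$$

**Proof.** Given $Z$, apply Lemma 1 with $R=[m]\setminus[l]$ and with $V$ spanned by the constant vector and the columns of $Z$. Suppose that neuron 1 cannot satisfy (1). Gordan's alternative gives a nonzero $\mu'$ as in (iii), depending only on $(Z,y)$. With conditional probability $1/2$ we have $\langle g,\mu'\rangle>0$, and then $\mu\neq0$. So neuron 1 fails with probability at most $2\Pr(J_I\ne0)$, where $I$ is independent of $Z$.

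If $J_I\ne0$, then $V^\perp\cap\mathbb R^I$ contains a primitive integer vector. Put $b_{t,i}=(1-p_{t,i})/2$. Reduction modulo 2 gives a nonempty $S\subset I$ with

$$\sum_{t\in S}b_{t-k,i}\equiv0\pmod 2\qquad(2\le i\le n,\ 1\le k\le l).$$

For fixed $S$, these $N$ linear forms have distinct last variables, so they are linearly independent. (This is the usual argument for Toeplitz hashing [11].) It follows that $\Pr(J_I\neq0\mid I)\le2^{|I|-N}$. Hoeffding's inequality gives $\Pr(|I|>N-x)\le e^{-x^2/(nl)}$. A union bound over the neurons finishes the proof. $\square$

Theorem 1 makes no use of self-connections. We must show that they cannot raise the leading constant.

## 3. Two properties of the delay lines

Fix $0<\varepsilon<1/100$ and let

$$m=\Big\lceil \frac{nl}{1/2-4\varepsilon}\Big\rceil .\tag{2}$$

Limits are taken along an arbitrary sequence of pairs $(n,l)$ with $n\to\infty$. In particular, $l/m=O(1/n)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cm}$ for large $n$. Here $c>0$ may depend on fixed parameters, but not on $n$ or $l$.

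We use two standard concentration inequalities [3]. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $Ce^{-cx^2/L^2}$, with absolute constants. By Talagrand's inequality, the same holds for a convex $L$-Lipschitz function of independent signs.

For a set $A$ of neurons, let $w_A$ consist of the rows $w_i$ with $i\in A$. Put

$$\hat w_i(\omega)=\sum_{k=1}^l w_{i,k}e^{\mathrm ik\omega},\qquad |\hat w_A|^2=\sum_{i\in A}|\hat w_i|^2,\qquad H(w_A)=\frac12\int\log\big(1+|\hat w_A|^2\big).$$

Integrals over the circle are taken with respect to $d\omega/2\pi$. The first property says that small fields force the weights to be small in this logarithmic sense.

**Theorem 2.** *Assume (2). For each $\delta>0$ there is $\gamma>0$ such that w.o.p. the following holds for all $(w,\theta)$. If $|h_t(w,\theta)|\le\gamma$ for all but at most $\gamma m$ of the times $l<t\le m$, then $H(w)<\delta$.*

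The second property concerns $Z$. Let $V_0$ be its column space, let $J^0_I$ be the orthogonal projection onto $V_0^\perp\cap\mathbb R^I$, and put $\chi_I=(1-N/|I|)_+$.

**Theorem 3.** *Assume (2). Let $\mathcal Q$ be a deterministic family of $e^{O(m)}$ real $m\times m$ matrices of norm at most 1, and fix $\zeta>0$. For large $n$, with probability at least $1-e^{-m}$, every $I$ with $|I|\ge(1/2-3\varepsilon)m$ has these two properties.*

(i) *$|\operatorname{tr}((J_I^0-\chi_ID_I)Q)|\le\zeta m$ for all $Q\in\mathcal Q$.*

(ii) *All but at most $\zeta m$ of the $N$ singular values of $D_IZ/\sqrt m$ lie in $[\varepsilon/2,2]$.*

For such $I$ we have $\chi_I\ge2\varepsilon$. Appendices A and B contain the proofs of these two theorems.

## 4. Memory capacity of the first-order TDRNN of $l$-step feedback

**Theorem 4.** *For every positive $\alpha\ne2$ there are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and all $l\ge1$.*

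(i) *If $\alpha<2$ and $m\le\alpha nl$, then $P(m,n,l)\ge1-e^{-cnl}$.*

(ii) *If $\alpha>2$ and $m\ge\alpha nl$, then $P(m,n,l)\le e^{-cnl}$.*

Part (i) follows from Theorem 1 with $x=(2-\alpha)nl/8$. The rest of this section proves (ii).

The proof examines the frequency response of the self-connections of neuron 1. Lemma 2 bounds the field from above in terms of the peaks of this response. Lemma 3 excludes very narrow, very high peaks. Lemma 4 bounds the remaining peaks in terms of the field. Together these estimates force the response to vanish, contrary to its normalization.

### 4.1. Fixing the self-connections

By monotonicity it suffices to treat the length (2) for each small $\varepsilon$. Suppose that (ii) fails. Then, along some sequence with $n\to\infty$, neuron 1 can satisfy (1) with probability $e^{-o(m)}$.

Write $u=w_1\in\mathbb R^l$ for its self-connections. The solutions of (1) form an open cone, so we may assume that $u\ne0$ and then scale so that $H(u)=1$.

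Let $U$ be the circulant matrix given by $(Uy)_t=\sum_k u_ky_{t-k}$. Its eigenvalues are $\hat u(2\pi j/m)$ for $j\in\mathbb Z_m$. For an integer $K\ge2$, put

$$\Omega_K=\{j:|\hat u(2\pi j/m)|>K\}.$$

Let $U_K$ be obtained from $U$ by replacing the eigenvalues indexed by $\Omega_K$ with zero, so that $\|U_K\|\le K$. Let $W_K\subset\mathbb R^m$ be spanned by the constant vector and the real Fourier modes with frequencies in $\Omega_K$. Put $V_K=V_0+W_K$.

Partition $\{u:H(u)=1\}$ into cells with the following property. For every $K\le\log n$, the set $\Omega_K$ is constant on each cell, while $H(u/K)$ and $U_K$ vary by at most $1/n$, the latter in operator norm. Only $\exp(O(l\log^2n))=e^{o(m)}$ cells are needed. Indeed, $\Omega_K$ is a union of at most $l$ cyclic intervals, and, given $\Omega_K$, the matrix $U_K$ lies in a ball of radius $K$ in a space of dimension at most $l$.

Choose one representative in each cell. Let $\mathcal Q$ consist of the following $e^{O(m)}$ matrices, formed for all representatives:

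- the diagonal matrices $\Sigma$ with entries in $\{0,\pm1\}$, and the matrices $\Sigma U_K^{\mathsf T}/K$ for $K\le\log n$;
- the projections onto the first $r$ left singular vectors of $D_SUD_F$, for all $S,F\subset[m]$ and all $r$, with one singular value decomposition fixed for each matrix.

Apply Theorem 2 with $\delta=1,1/2,\dots,1/k$ and Theorem 3 with $\zeta=1/k$. Let $k\to\infty$ so slowly that the total failure probability is less than half the probability that neuron 1 can satisfy (1). By averaging we can fix a matrix $Z$, a cell, and a set $Y\subset\{\pm1\}^m$ such that:

- $Z$ satisfies the conclusions of Theorem 3 with $\zeta=o(1)$;
- $|Y|=2^me^{-o(m)}$;
- for each $y\in Y$, the conclusions of Theorem 2 hold, and (1) has a solution whose self-connections lie in the chosen cell.

Let $h=h(y)\in\mathbb R^m$ be the field of this solution. From now on $u,U,U_K,V_K$ refer to the representative of the cell, so they do not depend on $y$. For $y\in Y$ and fixed $K$,

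$$y_th_t>0\quad(t>l),\qquad \operatorname{dist}(h-U_Ky,V_K)=\operatorname{dist}(h-Uy,V_K)\le\sqrt m/n.\tag{3}$$

When $y$ is uniform, every event of overwhelming probability meets $\{y\in Y\}$.

Since $H(u)=1$, the distributions of $|\hat u(\omega)|$ are tight. Pass to a subsequence along which they converge to the law of a finite random variable $\sigma$, and along which

$$H(u/K)\to\eta(K)\qquad(K=1,2,\dots).$$

Superlevel sets of $|\hat u|$ and of $\operatorname{Re}\hat u$ consist of $O(l)$ arcs. Hence the empirical law of the numbers $|\hat u(2\pi j/m)|$ has the same limit, and

$$|\Omega_K|/m\le\min\{3\eta(K),\,1/\log K\}+o(1).\tag{4}$$

For the same reason, the diagonal entry $d_K$ of $U_K$ equals $\int\operatorname{Re}\hat u\,\mathbf 1_{|\hat u|\le K}+o(1)$. We claim that

$$|d_K|\le4K\eta(K)+o(1).\tag{5}$$

This is where we use that a neuron reads only the past. Put $\psi(z)=z/(1+|z|^2)$. Its Laplacian is $-8z/(1+|z|^2)^3$, while that of $\log(1+|z|^2)$ is $4/(1+|z|^2)^2$. So both functions $\log(1+|z|^2)\pm\operatorname{Re}\psi(z)$ are subharmonic. Compose them with the polynomial $K^{-1}\sum_{k\ge1}u_kz^k$, which vanishes at $0$. The sub-mean value inequality gives

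$$\Big|\int\operatorname{Re}\psi(\hat u/K)\Big|\le2H(u/K).$$

Since $|z\mathbf 1_{|z|\le1}-\psi(z)|\le\log(1+|z|^2)$, the claim follows.

Finally, let $J_{I,K}$ be the projection onto $V_K^\perp\cap\mathbb R^I$. The difference $J_I^0-J_{I,K}$ is a projection of rank at most $|\Omega_K|+1$. Thus, uniformly over $|I|\ge(1/2-3\varepsilon)m$ and $Q\in\mathcal Q$,

$$|\operatorname{tr}((J_{I,K}-\chi_ID_I)Q)|\le|\Omega_K|+o(m).\tag{6}$$

### 4.2. An upper bound for the field

We reserve a small set $F$ of times, whose labels will supply independent randomness later.

**Lemma 2.** *Let $0<\zeta\le\varepsilon/2$. There are $K_0$ and $C$, depending only on $\varepsilon$ and $\zeta$, with the following property. Fix $K\ge K_0$ and a set $F\subset[m]$ with $|F|\le2\varepsilon m$. Apply Lemma 1 with $V=V_K$ and $R=[m]\setminus([l]\cup F)$, and put*

$$I'=\{t\in I:|\mu_t|\ge\zeta\sqrt\varepsilon/6\}.$$

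*Then w.o.p. $|I|\ge(1/2-2\varepsilon)m$, $|I\setminus I'|\le\zeta m$, and*

$$y\in Y\ \Longrightarrow\ \sum_{t\in I'}|h_t|\le\Lambda(K)m,\qquad\text{where }\ \Lambda(K)=C\big(K\eta(K)+1/K\big).\tag{7}$$

**Proof.** The bound on $|I|$ follows from Hoeffding's inequality. Condition on such an $I$ and write $J=J_{I,K}$. Applying (6) to $\Sigma$ and to $\Sigma U_K^{\mathsf T}/K$, and using (4) and (5), we get

$$\sum_{t\in I}|J_{tt}-\chi_I|\le|\Omega_K|+o(m),\qquad \sum_{t\in I}|(U_K^{\mathsf T}J)_{tt}|\le7K\eta(K)m+o(m).\tag{8}$$

Let $T=\{t\in I:J_{tt}<\varepsilon\}$. Then $|T|\le|\Omega_K|/\varepsilon+o(m)$, which is at most $\zeta m/2$ if $K_0$ is large. For $t\in I\setminus T$, the Gaussian variable $\mu_t$ has variance at least $\varepsilon$. Approximate an indicator by a Lipschitz function and use Gaussian concentration. For each fixed $\tau>0$ this gives, w.o.p.,

$$\#\{t\in I\setminus T:|\mu_t|<\tau\}\le3\tau m/\sqrt\varepsilon .\tag{9}$$

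In particular $|I\setminus I'|\le\zeta m$. Also $|\mu|\le|g|\le2\sqrt m$ w.o.p.

We now split $\langle\mu,U_Ky\rangle=\sum_t(U_K^{\mathsf T}\mu)_ty_t$ into three parts.

*Times outside $I$.* By Lemma 1(ii), this part is conditionally a centered Gaussian variable of variance at most $K^2m$. It is at most $m/K$ w.o.p.

*Times in $T$.* This part is at most $\sum_{t\in T}|(U_K^{\mathsf T}Jg)_t|$. That sum has mean at most $K|T|$ and is $K\sqrt m$-Lipschitz in $g$. It is at most $K|T|+m/K$ w.o.p.

*Times in $I\setminus T$.* Here $y_t=\operatorname{sgn}\mu_t$. Replace $y_t$ by $\varphi(\mu_t)$, where $\varphi(x)=\max(-1,\min(1,x/\tau))$. By (9), the error is w.o.p. at most $2Km(3\tau/\sqrt\varepsilon)^{1/2}$, which is at most $m/K$ for small $\tau$. Gaussian integration by parts gives

$$\mathbb E\big[(U_K^{\mathsf T}\mu)_t\,\varphi(\mu_t)\big]=(U_K^{\mathsf T}J)_{tt}\,\mathbb E\varphi'(\mu_t),\qquad 0\le\mathbb E\varphi'(\mu_t)\le\varepsilon^{-1/2}.$$

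So (8) bounds the mean of the modified sum. In the factor $U_K^{\mathsf T}Jg$, replace $g$ by its nearest point in the ball of radius $2\sqrt m$. This changes the mean by $o(1)$, and w.o.p. it leaves the value unchanged. The resulting function is $O(K\sqrt m/\tau)$-Lipschitz, so w.o.p. it exceeds its mean by at most $m/K$.

Adding the three parts and using (4), we find that w.o.p.

$$\langle\mu,U_Ky\rangle\le C_\varepsilon\big(K\eta(K)+1/K\big)m .$$

If $y\in Y$, then (3) and Lemma 1(ii) give

$$\sum_t|\mu_t||h_t|=\langle\mu,h\rangle=\langle\mu,U_Ky\rangle+o(m).$$

This proves (7). $\square$

### 4.3. Excluding narrow peaks

**Lemma 3.** *We have $\eta(K)=\frac12\mathbb E\log(1+\sigma^2/K^2)$ for all $K\ge1$. In particular, $\Pr(\sigma>0)>0$.*

**Proof.** Weak convergence gives

$$\eta(K)-\eta(K')=\frac12\mathbb E\log\frac{1+\sigma^2/K^2}{1+\sigma^2/K'^2}.$$

Since $\eta(1)=1$, it suffices to prove that $\eta(K')\to0$ as $K'\to\infty$.

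Fix $\delta=1/k$ and the corresponding $\gamma$ of Theorem 2. Put $q=\lceil1/\varepsilon\rceil$ and $\gamma'=\gamma/(2q)$. Let $F\subset[m]$ be a residue class modulo $q$. Take $\zeta$ small in terms of $\gamma'$, and apply Lemma 2 with $K$ so large that $\dim W_K\le\zeta m$. On the event of that lemma, if $y\in Y$, there is $S\subset I$ with $|I\setminus S|\le2\zeta m$ on which $|h_t|\le\Lambda(K)/\zeta$.

By (3), we can write $h=Zv+f+b$ with $f\in W_K$ and $|b|\le(K+1)\sqrt m$. By Theorem 3(ii), we have $Z=Z_1+Z_2$ with $\|Z_1\|\le2\sqrt m$ and $\operatorname{rank}Z_2=o(m)$. The same statement gives a truncated pseudoinverse $M$ of $D_SZ$ with $\|M\|\le2/(\varepsilon\sqrt m)$ and $\operatorname{rank}(1-MD_SZ)=o(m)$. Therefore $h=b'+f'$, where

$$b'=b+Z_1MD_S(h-b),\qquad f'=f-Z_1MD_Sf+Z_1(1-MD_SZ)v+Z_2v .$$

Here $|b'|\le L_0\sqrt m$ for a constant $L_0$. The vector $f'$ lies in a subspace of dimension at most $2\zeta m$ which depends only on $S$.

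Choose $L$ with $L_0^2/L^2<\gamma'/4$. Fewer than $\gamma'm/4$ coordinates then satisfy $|b'_t|>L$. Associate with $f'$ the pattern

$$\big(\operatorname{sgn}(f'_t)\,\mathbf 1_{|f'_t|>L}\big)_{t\in F\setminus[l]}.$$

Given $I$, count the possible sets $S$ and apply Sauer's lemma in each subspace. At most $\exp(O(\zeta\log(1/\zeta))m)\le e^{\gamma'm/16}$ patterns can occur.

The labels on $F$ are independent of $I$. A fixed pattern with at least $\gamma'm$ nonzero entries has fewer than $\gamma'm/4$ entries opposite to $y$ with probability at most $e^{-\gamma'm/8}$. So w.o.p. no possible pattern does this.

For $y\in Y$, an entry opposite to $y_t$ forces $|b'_t|>L$, because $y_th_t>0$. The actual pattern therefore has fewer than $\gamma'm$ nonzero entries. Thus w.o.p., if $y\in Y$, at most $\gamma m/q$ times $t\in F\setminus[l]$ have $|h_t|>2L$.

This last event depends only on $y$, so we may intersect it over the $q$ residue classes. Some $y\in Y$ then has $|h_t|\le2L$ for all but at most $\gamma m$ times $t>l$. By Theorem 2, its weights satisfy $H(\gamma w/(2L))<\delta$. Hence $\eta(K')\le\delta$ for every integer $K'\ge2L/\gamma$. $\square$

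### 4.4. Bounding the remaining peaks

For $\beta\in\{1/2,1/3,\dots\}$, let $B$ be a symmetric set of $\beta m+O(1)$ frequencies at which $|\hat u|$ is largest. Let $s$ be the smallest value of $|\hat u|$ on $B$. After passing to a further subsequence, we have $s\to s_\beta$ for every such $\beta$, and

$$\Pr(\sigma>s_\beta)\le\beta\le\Pr(\sigma\ge s_\beta).\tag{10}$$

As $\beta\to0$, the number $s_\beta$ tends to the essential supremum of $\sigma$. This is positive by Lemma 3.

**Lemma 4.** *There are constants $C_1$, $K_1$ and $\beta_0>0$ such that, for all $K\ge K_1$ and all $\beta\le\beta_0$ as above,*

$$s_\beta\le C_1\beta^{-2/3}\big(K\eta(K)+1/K\big).$$

**Proof.** Fix $\zeta$ to be a sufficiently small absolute multiple of $\varepsilon^2$, and let $K_1$ be the corresponding $K_0$ of Lemma 2. Let $\Pi$ be the Fourier projection onto $B$. Put $U'=U(1-\Pi)$, so that $\|U'\|\le s$.

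*Step 1: for small $\beta$ and large $n$, the diagonal entry $d$ of $U'$ satisfies $|d|\le\zeta s$.*

If $\sigma$ is unbounded, then $\limsup|d|\le\mathbb E\min(\sigma,s_\beta)$, which is $o(s_\beta)$ as $\beta\to0$. If $\sigma$ is bounded, take an integer $K'$ above its essential supremum. By (5),

$$\limsup|d|\le4K'\eta(K')+K'\beta .$$

In this case $\eta(K')=O(K'^{-2})$ by Lemma 3. Choose $K'$ large and then $\beta$ small. From now on we also assume $\beta\le\zeta$.

*Step 2: there is a set $F$ with $|F|\le2\varepsilon m$ for which the following holds w.o.p. in Lemma 2. For every $S\subset I$ with $|I\setminus S|\le2\zeta m$, the matrix $D_SUD_F$ has at least $r_0=\lceil\beta m/2\rceil$ singular values of size at least $\varepsilon s/16$.*

Put $a=(1-\varepsilon)/2$ and define

$$\Delta_1=\|\Pi D_S\Pi-a\Pi\|_{\rm HS},\quad \Delta_2=\|\Pi D_F\Pi-\varepsilon\Pi\|_{\rm HS},\quad \Delta_3=\|\Pi D_SU'D_F\Pi\|_{\rm HS}/s .$$

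First assign each time independently to $S$, to $F$, or to neither, with probabilities $a,\varepsilon,a$. Since $\Pi_{tt}=\beta+o(1)$, we have $\mathbb E\Delta_1^2,\mathbb E\Delta_2^2=O(\beta^2m)$. Also

$$\Pi D_SU'D_F\Pi=\Pi(D_S-a)U'(D_F-\varepsilon)\Pi .$$

The diagonal of $U'$ contributes a matrix of squared Hilbert–Schmidt norm at most $d^2|B|$. The terms coming from off-diagonal entries are uncorrelated unless they involve the same pair of times. Their sum has mean squared norm $O(\beta^2\|U'\|_{\rm HS}^2)=O(\beta^2s^2m)$. Hence $\mathbb E\sum_i\Delta_i^2=O(\zeta\beta m)$, with an absolute constant.

By Markov's inequality, fix $F$ with $|F|\le2\varepsilon m$ for which the conditional expectation obeys a bound of the same form. The set $S$ is now a uniform subset of $[m]\setminus F$, and deleting $[l]$ from it gives the law of $I$. Both $\Delta_1$ and $\Delta_3$ are convex and 1-Lipschitz in the indicator vector of $S$. So all three quantities are $O(\sqrt{\zeta\beta m})$ w.o.p. Deleting any $3\zeta m$ times from $S$ changes them by $O(\sqrt{\zeta\beta m})$. The bounds therefore hold for all the sets $S$ in the claim.

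Now write

$$\Pi D_SUD_F\Pi=(\Pi D_S\Pi)\,U\,(\Pi D_F\Pi)+\Pi D_SU'D_F\Pi .$$

On the range of $\Pi$, the three factors of the first term have singular values at least $1/4$, $s$ and $\varepsilon/2$ respectively, with $O(\zeta\beta m/\varepsilon^2)$ exceptions. The second term has $O(\zeta\beta m/\varepsilon^2)$ singular values above $\varepsilon s/16$. Weyl's inequalities and the choice of $\zeta$ prove the claim.

*Step 3: a seminorm in which $Uy$ is spread out.*

Apply Lemma 2 with this $F$ and any $K\ge K_1$. Condition on $I$, $g$ and the labels outside $F$. Assume that Step 2 and the size bounds for $I$ and $I'$ hold. The labels on $F$ are still uniform.

Choose a fixed $K''$ so large that $|\Omega_{K''}|\le\varepsilon r_0/4$. Consider $S\subset I'$ with $|I'\setminus S|\le\zeta m$. Put $J=J_{S,K''}$, and let $Q\in\mathcal Q$ project onto the first $r_0$ left singular vectors of $D_SUD_F$. Its range lies in $\mathbb R^S$, so (6) gives $\operatorname{tr}(JQ)\ge\frac32\varepsilon r_0$. Thus $JQJ$ has at least $r=\lfloor\varepsilon r_0\rfloor$ eigenvalues of size at least $\varepsilon/2$. Moreover,

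$$(JUD_F)(JUD_F)^{\mathsf T}\succeq(\varepsilon s/16)^2JQJ .$$

So $JUD_F$ has $r$ singular values of size at least $c_1s$, where $c_1>0$ depends only on $\varepsilon$. Let $\Gamma_S$ project onto the corresponding left singular vectors.

For any fixed vector $x$, we have $|\Gamma_S(Uy-x)|\ge c_1s\,|\Gamma'(y-x')|$, where $x'$ is fixed and $\Gamma'$ projects onto an $r$-dimensional subspace of $\mathbb R^F$. The last norm is convex and 1-Lipschitz in $y$, and its mean square is at least $r$. Talagrand's inequality gives an absolute $c_2>0$ such that, for large $n$,

$$\mathbb E\exp\Big(-\frac{|\Gamma_S(Uy-x)|^2}{(c_1s)^2}\Big)\le e^{-3c_2r}.\tag{11}$$

Some convex combination $\Gamma$ of the matrices $\Gamma_S$ has all diagonal entries at most $r/(\zeta m)$. To see this, take any probability vector $(\pi_t)$, and form $S$ by deleting from $I'$ its $\lfloor\zeta m\rfloor$ elements of largest weight. Then $\sum_t\pi_t(\Gamma_S)_{tt}\le r/(\zeta m)$, and the minimax theorem supplies $\Gamma$.

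Put $|x|_\Gamma^2=\langle x,\Gamma x\rangle$. From (11) and the inequalities of Jensen and Markov, every fixed $x$ satisfies

$$\Pr\big(|Uy-x|_\Gamma\le c_1s\sqrt{c_2r}\big)\le e^{-2c_2r}.\tag{12}$$

*Step 4: comparison with Lemma 2.*

Let $\Lambda=\Lambda(K)$ and $k=\lceil\beta^{4/3}m\rceil$. We use Maurey's sampling argument [15]. A vector of $\ell_1$-norm at most $\Lambda m$ is the mean of a random vector with values in $\{0,\pm\Lambda me_1,\dots,\pm\Lambda me_m\}$, where the $e_t$ are the coordinate vectors. Some average of $k$ such values therefore approximates it in $|\cdot|_\Gamma$ to within

$$\Lambda m\sqrt{\frac r{\zeta mk}}\le\Lambda\beta^{-2/3}\sqrt{r/\zeta}.$$

There are at most $\binom{2m+k}{k}$ such averages. This number is at most $e^{c_2r}$ when $\beta$ is small in terms of $\varepsilon$. By (12), w.o.p. all of them have distance greater than $c_1s\sqrt{c_2r}$ from $Uy$.

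This event and (7) occur together for some $y\in Y$. The range of $\Gamma$ lies in $V_{K''}^\perp\cap\mathbb R^{I'}$, so (3) gives $|Uy-D_{I'}h|_\Gamma\le\sqrt m/n$. By (7), the vector $D_{I'}h$ has $\ell_1$-norm at most $\Lambda m$. Consequently

$$c_1s\sqrt{c_2r}\le\Lambda\beta^{-2/3}\sqrt{r/\zeta}+\sqrt m/n .$$

Divide by $\sqrt r$ and let $n\to\infty$. None of the restrictions on $\beta$ depended on $K$, so the lemma follows. $\square$

### 4.5. Proof of Theorem 4(ii)

Lemma 4 with $K=K_1$, together with (10), gives $\Pr(\sigma>x)=O(x^{-3/2})$. By Lemma 3,

$$\eta(K)=\int_0^\infty\frac{x\,\Pr(\sigma>x)}{K^2+x^2}\,dx=O(K^{-3/2}).$$

Thus $K\eta(K)\to0$. Now fix $\beta\le\beta_0$ and let $K\to\infty$ in Lemma 4. We obtain $s_\beta=0$ for all small $\beta$. By (10), $\sigma=0$ almost surely, which contradicts Lemma 3. $\square$

For $l=1$, Theorem 4 replaces the lower bound $n+1$ of [9] by the asymptotically exact value $2n$. For every longer delay, it shows that each of the $l$ feedback steps is worth $(2+o(1))n$ patterns on average.

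## 5. Conclusion

A first-order TDRNN with $n$ neurons and $l$-step feedback stores uniformly random bipolar sequences up to length $(2+o(1))nl$, and no further, as $n\to\infty$. The result is uniform in $l$. At any fixed relative distance from the threshold, the exceptional probability is exponentially small in $nl$.

The upper bound uses a compactness argument and gives no explicit rate for the $o(1)$ term. We have not determined the capacity constant for a fixed number of neurons, nor the capacity of higher order networks with delays.

## Appendix A. Proof of Theorem 2

We may assume that $\delta$ is small in terms of $\varepsilon$. Put $\tau=\varepsilon\sqrt\delta/4$.

We use Szegő's theorem [6] in the following form. If $\phi$ is positive, even and continuous on the circle, then the infimum of $\int|\xi(e^{\mathrm i\omega})|^2\phi$ over real polynomials with $\xi(0)=1$ equals $\exp\int\log\phi$.

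**A bound for fixed weights.** Let $G(w)$ be the maximum of $H(w_A)$ over all sets $A$, possibly empty, such that $H(w_i)\le9\delta$ for every $i\in A$. We claim that for all $(w,\theta)$ and all $S\subset[m]\setminus[l]$,

$$\mathbb E\exp\Big(-\frac12\sum_{t\in S}h_t^2\Big)\le\exp\big(-(1-\varepsilon)|S|\,G(w)\big).\tag{A.1}$$

Take a maximizing $A$ and condition on the bits of the other neurons. List the remaining bits in time order as $z=(z_1,\dots,z_J)$. The fields on $S$ have the form $Mz-b$. Factor $1+M^{\mathsf T}M=L^{\mathsf T}L$, with $L$ lower triangular and with positive diagonal entries $d_j$. Then

$$d_j^2=\min\{|\xi|^2+|M\xi|^2:\ \xi_j=1,\ \xi_{j'}=0\text{ for }j'<j\}.$$

Restrict $\xi$ to the bits of the neuron $i$ to which $z_j$ belongs. Szegő's theorem gives $1\le d_j\le e^{H(w_i)}\le e^{9\delta}$. Coefficients at times after $m$ can be discarded here, since they affect no field on $S$.

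The matrix $1+MM^{\mathsf T}$ is the covariance on $S$ of a stationary Gaussian process with spectral density $1+|\hat w_A|^2$. Each successive conditional variance is at least $e^{2H(w_A)}$, again by Szegő's theorem. Hence

$$\prod_jd_j=\det(1+MM^{\mathsf T})^{1/2}\ge e^{|S|H(w_A)}.$$

Completing the square gives $|Mz-b|^2+|z|^2\ge|L(z-z^0)|^2$ for some fixed $z^0$, and $|z|^2=J$. Average over $z_J,\dots,z_1$ in turn. The left side of (A.1) is then at most $\prod_j\kappa(d_j)$, where

$$\log\kappa(d)=\frac12+\log\sup_x\mathbb E\,e^{-(dz_1+x)^2/2}=\frac{1-d^2}2+\sup_x\Big(\log\cosh x-\frac{x^2}{2d^2}\Big).$$

Since $\log\cosh x\le x^2/2-c\min(x^2,x^4)$, the last supremum is $O((d-1)^2)$ as $d\downarrow1$. For small $\delta$ it follows that $\kappa(d_j)\le d_j^{-(1-\varepsilon)}$. This proves (A.1).

**A reference measure.** To treat all weights at once we use Gaussian smoothing and relative entropy, as in the PAC-Bayesian method of [13]. Let $\nu_w$ be the Gaussian law with mean $w$ and variance $\tau^2/(nl)$ in each coordinate. We construct a probability measure $\pi$, independent of the data, such that

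$$\mathrm{KL}(\nu_w\|\pi)\le2nl\,H(w_A/\tau)+o(m)\tag{A.2}$$

uniformly over $H(w)=O(1)$ and $|A^c|=O(n/\log n)$.

Regard $\nu_w$ as the real part of a circular complex Gaussian law with variance $v_0=2\tau^2/(nl)$ per coordinate. For each angle $\varphi$, the numbers $l^{-1/2}\hat w_i(\varphi+2\pi j/l)$, with $0\le j<l$, are unitary coordinates on $\mathbb C^{n\times l}$.

Sample from $\pi$ as follows. Choose the size of $A$ uniformly, then $A$ uniformly of that size, and then $\varphi$ uniformly. For each $j$ and each nonempty group $E\in\{A,A^c\}$, choose an integer $k\ge0$ with probability $(1-e^{-1/n})e^{-k/n}$. Give the coordinates $(i,j)$ with $i\in E$ independent centered complex Gaussian values of variance $v_0e^{k/n}$. Finally, transform back and take the real part.

To compare $\nu_w$ with $\pi$, keep $\varphi$ uniform. Let $c$ be the coordinate vector of $w$ for the pair $(E,j)$. Select the least $k$ for which $v=v_0e^{k/n}$ satisfies $v\ge v_0+|c|^2/|E|$. The Gaussian relative entropy is

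$$|E|\log\frac v{v_0}+\frac{|E|v_0+|c|^2}{v}-|E|\le\frac{|E|k}{n},$$

and selecting $k$ costs at most $k/n+\log(2n)$. Sum over $j$ and average over $\varphi$. The group $E$ costs at most

$$2(|E|+1)\,l\,H\Big(\sqrt{\tfrac{n}{2|E|}}\,\frac{w_E}{\tau}\Big)+O(l\log n).$$

For $E=A$ this is at most the right side of (A.2). For $E=A^c$ it is $o(m)$, because $H(\lambda w)\le H(w)+\log\lambda$ for $\lambda\ge1$. Selecting $A$ costs $o(n)$. The chain rule and data processing now give (A.2).

**Choosing a scale.** Choose $k_0$ with $\delta(1+\varepsilon)^{k_0}>\delta+k_0\log(1/\tau)$, and put $\lambda_0=\tau^{-k_0}$. Choose $0<\gamma\le\min(\varepsilon,\tau/\lambda_0)$ whose binary entropy is at most $\tau^2/2$.

Suppose that $(w,\theta)$ violates the theorem. Scaling down, we may assume that $H(w)=\delta$. Let $S$ be the set of times $l<t\le m$ with $|h_t|\le\gamma$, and put

$$A=\{i:H(\lambda_0w_i)\le4\delta\}.$$

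We check that $|A^c|=O(n/\log n)$. Let $a(w)=\int|\hat w|^2/(1+|\hat w|^2)$. Then $a(\lambda w)$ is the derivative of $H(\lambda w)$ with respect to $\log\lambda$, and it increases with $\lambda$. So each $i\notin A$ has $a(\lambda_0w_i)\ge3\delta/\log\lambda_0$. On the other hand, concavity gives

$$\frac1n\sum_ia(\lambda_0w_i)\le a\Big(\frac{\lambda_0w}{\sqrt n}\Big)\le\frac{\delta}{\log(\sqrt n/\lambda_0)} .$$

The bound on $|A^c|$ follows.

Put $G_k=\max\{\delta,H(\tau^{-k}w_A)\}$, so that $\delta\le G_k\le\delta+k\log(1/\tau)$. By the choice of $k_0$, some $k<k_0$ has $G_{k+1}\le(1+\varepsilon)G_k$. If $G_k>\delta$, take $\lambda=\tau^{-k}$ and $A'=A$. Otherwise take $\lambda=1$ and $A'=[n]$. In both cases

$$H(\lambda w_A/\tau)\le(1+\varepsilon)G_k,\qquad H(\lambda w_{A'})=G_k,\qquad H(\lambda w_i)\le4\delta\quad(i\in A').$$

The function $x\mapsto\sqrt{\log(1+x^2)}$ is 1-Lipschitz. By Parseval's identity, $\sqrt H$ is therefore 1-Lipschitz in the weights. A sample $w'$ from $\nu_{\lambda w}$ satisfies $|w'-\lambda w|\le2\tau$ with probability $1-o(1)$. In that case $H(w_i')\le9\delta$ for $i\in A'$, and

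$$G(w')\ge(\sqrt{G_k}-2\tau)^2\ge(1-\varepsilon)G_k.\tag{A.3}$$

**The contradiction.** The sum of the absolute values of the coefficients of a polynomial of degree at most $l$ is at most $2^l$ times its Mahler measure. Hence $\sum_k|w_{i,k}|\le2^le^{\delta}$. Since $S$ is nonempty, $|\theta|\le n2^le^\delta+1$. So $\lambda\theta$ lies within $\tau$ of a point $\theta'$ in a fixed grid of $e^{o(m)}$ points. In all there are at most $e^{\tau^2m/2+o(m)}$ possible pairs $(S,\theta')$.

For each such pair, put

$$\Phi(w')=(1-\varepsilon)|S|\,G(w')-\frac12\sum_{t\in S}h_t(w',\theta')^2 .$$

By (A.1) and Markov's inequality, w.o.p. all pairs satisfy $\log\int e^\Phi d\pi\le2\tau^2m$. On this event, the variational formula for relative entropy [3] gives

$$\int\Phi\,d\nu_{\lambda w}\le\mathrm{KL}(\nu_{\lambda w}\|\pi)+2\tau^2m .$$

For $t\in S$, the mean of $h_t(w',\theta')^2$ under $\nu_{\lambda w}$ is at most $(\lambda\gamma+\tau)^2+\tau^2\le5\tau^2$. Also $|S|\ge(1-\varepsilon-o(1))m$ and $2nl\le(1-8\varepsilon)m$. Using (A.2) and (A.3), we obtain

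$$(1-\varepsilon)^3G_k\le(1-8\varepsilon)(1+\varepsilon)G_k+5\tau^2+o(1).$$

Hence $4\varepsilon\delta\le5\tau^2+o(1)$, which is false for large $n$. So w.o.p. no violating pair $(w,\theta)$ exists. $\square$

## Appendix B. Proof of Theorem 3

Fix $I$, and regard $X=D_IZ/\sqrt m$ as an $|I|\times N$ matrix. Put $a=|I|/m$ and $b=N/m$, so that $a-b\ge\varepsilon$. Let $\nu_{a,b}$ be the Marchenko–Pastur law for $XX^{\mathsf T}$ in the case of independent entries of variance $1/m$ [1]. It has an atom of mass $\chi_I$ at zero. The rest of its mass lies in

$$\big[(\sqrt a-\sqrt b)^2,(\sqrt a+\sqrt b)^2\big]\subset[\varepsilon^2/3,\,3].$$

**Expectations.** We first prove that, for fixed $k$ and uniformly in $I$,

$$\Big\|\mathbb E(XX^{\mathsf T})^k-\Big(\int x^kd\nu_{a,b}\Big)D_I\Big\|=O_k(1/n).\tag{B.1}$$

Expand a row of $(XX^{\mathsf T})^k$ as a sum over walks of $2k$ steps which alternate between rows and columns and have a fixed starting row. Each step uses an entry of $Z$, and hence one bit $p_{t,i}$. A walk contributes $m^{-k}$ to the expectation if its steps can be paired so that paired steps use the same bit. Otherwise it contributes zero.

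A bit occurs in $l$ entries of $Z$, in distinct rows and distinct columns. Given a pairing, the first step of a pair has at most $m$ choices and the second has at most one. Two consecutive steps which use the same bit traverse one entry forwards and then backwards. Deleting such pairs repeatedly reduces a noncrossing pairing to the empty one. The noncrossing pairings therefore give the same closed walks as for independent entries, and their total contribution is $(\int x^kd\nu_{a,b})D_I$.

A crossing pairing reduces to a nonempty pairing with no adjacent pair, at a cost of a factor at most $m$ for each deleted pair. In the reduced walk, consider the first step which closes a pair. The preceding step opens a different pair. It must end at a row or column containing a bit that has already been determined, so it has at most $l$ choices. Thus a crossing pairing admits at most $lm^{k-1}$ walks.

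Finally, a walk compatible with two pairings uses at most $k-1$ distinct bits, and there are $O_k(m^{k-1})$ such walks. The symmetric error matrix in (B.1) therefore has absolute row sums $O_k(l/m)$. This proves (B.1).

Apply the method of moments to the expected spectral measure of $XX^{\mathsf T}$ at an arbitrary unit vector of $\mathbb R^I$. For fixed $\rho>0$, put $M_\rho=\rho(\rho+XX^{\mathsf T})^{-1}$. Then, uniformly in $I$,

$$\Big\|\mathbb EM_\rho-\Big(\int\frac\rho{\rho+x}\,d\nu_{a,b}\Big)D_I\Big\|\to0.\tag{B.2}$$

**Concentration.** We use the following consequence of the logarithmic Sobolev inequality on the cube [3]. Suppose that, at every point, the squared changes of a function $f$ under single bit flips sum to at most $v$. Then $\Pr(|f-\mathbb Ef|>x)\le2e^{-cx^2/v}$.

Take $f=\operatorname{tr}(QM_\rho)$, with $M_\rho$ extended by zero outside $\mathbb R^I$. Put

$$\mathcal X=\begin{pmatrix}0&X\\X^{\mathsf T}&0\end{pmatrix},\qquad \mathcal R=(\mathcal X-\mathrm i\sqrt\rho)^{-1}.$$

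Then $f=\operatorname{tr}(Q'\mathcal R)$ for a matrix $Q'$ with $\|Q'\|\le\sqrt\rho$. Flipping one bit changes $\mathcal X$ by a matrix $\Delta$ with at most $2l$ nonzero entries, each of modulus $2/\sqrt m$. Different bits give disjoint supports. If $\mathcal R'$ is the new resolvent, the change in $f$ is

$$-\operatorname{tr}(\mathcal RQ'\mathcal R\Delta)+\operatorname{tr}(Q'\mathcal R\Delta\mathcal R'\Delta\mathcal R).$$

By the Cauchy–Schwarz inequality, the squared moduli of the first terms sum to at most $(8l/m)\|\mathcal RQ'\mathcal R\|_{\rm HS}^2=O_\rho(l)$. Each second term is $O_\rho(l/m)$, so their squared moduli sum to $O_\rho(nl^2/m)=O_\rho(l)$. Hence, for fixed $\zeta'>0$,

$$\Pr(|f-\mathbb Ef|>\zeta'm)\le2\exp(-c_\rho\zeta'^2m^2/l)\le2\exp(-c_\rho\zeta'^2nm).$$

Since $n\to\infty$, we can take a union bound over all $I$, all $Q$ in $\mathcal Q$ together with the identity, and any fixed finite set of values of $\rho$. The total failure probability is at most $e^{-m}$ for large $n$.

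**Deduction of the theorem.** The integral in (B.2) is $\chi_I+O(\rho/\varepsilon^2)$. We also have $M_\rho\succeq J_I^0$ and $\operatorname{tr}J_I^0\ge|I|-N=\chi_I|I|$. Taking $Q$ to be the identity shows that $M_\rho-J_I^0$ has trace norm at most $(O(\rho/\varepsilon^2)+\zeta'+o(1))m$. Part (i) follows by choosing $\rho$ and $\zeta'$ small.

For (ii), take a continuous function with values in $[0,1]$ which equals 1 on $[\varepsilon^2/3,3]$ and vanishes outside $[\varepsilon^2/4,4]$. Its integral against $\nu_{a,b}$ is $N/|I|$. Approximate it uniformly on $[0,\infty)$ by a finite linear combination of the functions $\rho/(\rho+x)$, and apply the trace estimates with $Q$ the identity. This shows that at least $N-\zeta m$ eigenvalues of $XX^{\mathsf T}$ lie in $[\varepsilon^2/4,4]$. $\square$
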